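# AVERAGE OPTIMALITY IN FINITE-STATE SEMI-MARKOV GAMES AND CONTROL MODELS: INFINITE MEAN HOLDING TIMES AND RESONANCE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper studies the long-run cost per unit time in zero-sum semi-Markov games and control models whose holding times may have infinite mean. The state space is finite, and no recurrence or ergodicity is assumed. We ask whether the vanishing discount limit gives the long-run cost, and whether a single policy is nearly optimal for all long horizons.

The first question comes from Vega-Amaya [17], who carried the vanishing discount approach over to semi-Markov control models on Borel spaces with bounded mean holding times. He proposed a Tauberian lemma for clocks growing like $n^s$, and observed in his Remark (5.5) that unbounded means call for a usable result of this kind. (For $s>1$ the lemma fails as printed; take $c_n=1$, $b_n=n^2$. We do not use it.) Holding times with tails of order $t^{-1/s}$, $s>1$, produce clocks whose typical growth is $n^s$.

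Later work on control models [8,19,21] and games [7,10,18] relies on stability hypotheses and finite means. In discrete time no stability is needed. Bewley and Kohlberg [1] proved that the discounted and finite-horizon values of a finite game have a common limit, and Mertens and Neyman [12] proved that this limit is a uniform value. See [14] for continuous-time Markov games, [5] for definable games, and [9,11,22] for general Tauberian theorems for values. We know of no counterpart of these results for infinite means.

The answers turn out to depend on the arithmetic of the tail exponents. Let $\mathcal H$ be a finite set of holding-time distributions. Suppose that each one either has a tail asymptotic to a positive multiple of $t^{-\gamma}$, $0<\gamma<1$, or has a finite positive mean, in which case its exponent is $\gamma=1$. Let $\gamma_1,\dots,\gamma_m$ be the distinct exponents. We prove the following.

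a) Every finite game with holding-time distributions in $\mathcal H$ has a uniform value **if and only if $\gamma_1,\dots,\gamma_m$ are linearly independent over the rationals** (Theorem (5.1)).

b) For all exponents, the normalized finite-horizon and discounted values of these games converge. The two limits agree in every such game if and only if $\prod_i\Gamma(2-\gamma_i)^{k_i}=1$ for all integers $k_i$ with $\sum_ik_i\gamma_i=0$ (Theorem (5.2)).

c) The positive statements also hold for finite-state control models with a compact action set and continuous semi-algebraic data. When $m=2$, so do the converses (Corollary (5.3)).

Thus, if one Pareto distribution of exponent $\gamma<1$ is added to distributions with finite mean, the Mertens–Neyman theorem and the Tauberian theorem survive exactly when $\gamma$ is irrational. For $\gamma=1/2$ we give a three-state game whose finite-horizon values tend to $1/3$ and whose discounted values tend to $1/(1+\sqrt\pi)$.

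The use of semi-algebraic geometry goes back to [1], and our policies build on those of [12]. A single running account, as used there, would need a rate of exchange between sojourns of different exponents, and the true rate depends on the horizon. We keep one account for each exponent. Rational independence provides a whole cone of discount vectors on which the value is almost constant, and the accounts can be held in that cone at negligible cost. The counterexamples use a square-root mechanism found in [2]. The idea of balancing two such mechanisms against each other is taken from Vigeral [20] and Sorin and Vigeral [16].

Sections 2 and 3 describe the model and the criteria. Section 4 treats discounted problems with several discount factors. The main results are stated and proved in Section 5, and three technical proofs are left to the Appendix.

## 2. The semi-Markov model

We write $\|\cdot\|$ for the maximum norm, $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between two positive constants. A set is *semi-algebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semi-algebraic if its graph is.

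*Definition (2.1).* Let $\mathcal H$ be a finite set of distribution functions on $[0,\infty)$, each with $H(0)<1$. A **model over $\mathcal H$** consists of:

a. a finite state space $X$;

b. action sets $A$ for player 1, who minimizes, and $B$ for player 2, who maximizes;

c. transition probabilities $Q(y|x,a,b)$;

d. a distribution $H_e\in\mathcal H$ for each transition $e=(x,a,b,y)$;

e. real cost functions $D(x,a,b)$ and $d(x,a,b)$.

It must be of one of two kinds. In a **finite game**, $A$ and $B$ are finite. In a **control model**, $B$ is a single point, $A$ is a compact semi-algebraic set, $Q,D,d$ are continuous and semi-algebraic in $a$, and $H_e$ depends only on $(x,y)$.

At the epoch $T_n$, where $T_0=0$, the state is $x_n$ and the players choose $a_n$ and $b_n$ simultaneously. The next state is drawn from $Q(\cdot|x_n,a_n,b_n)$. Put $e_n:=(x_n,a_n,b_n,x_{n+1})$ and $H_n:=H_{e_n}$. Given the past and $e_n$, the holding time $\delta_{n+1}=T_{n+1}-T_n$ has distribution $H_n$. Player 1 pays $D_n:=D(x_n,a_n,b_n)$ at once, and pays at the rate $d_n:=d(x_n,a_n,b_n)$ during $[T_n,T_{n+1})$.

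*Definition (2.2).* A **policy** selects the $n$th action at random, through a Borel kernel, given the history $(x_0,a_0,b_0,\delta_1,x_1,\dots,\delta_n,x_n)$. It is **clock-free** if it does not use the holding times.

Policies of players 1 and 2 are denoted by $\pi$ and $\sigma$, and $E=E_x^{\pi,\sigma}$ is the expectation when $x_0=x$. Let $\mathcal F_n$ be generated by the above history, and let $\mathcal G_n$ be generated by $\mathcal F_n$ and $e_n$. The **truncated mean** and the **mean** of $H$ are

$$\Lambda_H(t):=\int_0^{t^+}[1-H(s)]\,ds,\qquad \tau_H:=\Lambda_H(\infty)\in(0,\infty].$$

Thus

$$E\left[\min\{\delta_{n+1},(t-T_n)^+\}\mid\mathcal G_n\right]=\Lambda_{H_n}(t-T_n).\tag{2.1}$$

The next assumption is in force throughout.

*Assumption (2.3).* There are numbers $0<\gamma_1<\dots<\gamma_m\le1$, a partition of $\mathcal H$ into nonempty classes $\mathcal H_1,\dots,\mathcal H_m$, slowly varying functions $L_i$, and constants $\kappa_H>0$ such that

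$$\Lambda_H(t)\sim\kappa_H\,t^{1-\gamma_i}L_i(t)\quad\text{as }t\to\infty,\qquad H\in\mathcal H_i.$$

Let $i(H)$ be the class of $H$, put $\gamma_H:=\gamma_{i(H)}$, and fix one member $H^i$ of each class. We say that $\mathcal H$ has **power tails** if $L_i\equiv1$ for all $i$. This is the setting of the Introduction. A **resonance** is a vector $k\in\mathbb Z^m\setminus\{0\}$ with $\sum_ik_i\gamma_i=0$.

The following estimates are proved in the Appendix.

PROPOSITION (2.4). *For every initial state and all policies:*

a. *for $t,R>0$, the expected number of $n$ with $H_n=H$ and $t-R\le T_n<t$ is at most $2R/\Lambda_H(R)$; in particular, $T_n\to\infty$ almost surely;*

b. $E\sum_n\Lambda_{H_n}(t-T_n)=t$ *for $t>0$;*

c. *if the measurable functions $\varphi_H$ are bounded on bounded sets and $\varphi_H(r)=o(\Lambda_H(r))$ as $r\to\infty$, then*

$$E\sum_{n:\,T_n<t}|\varphi_{H_n}(t-T_n)|=o(t),$$

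*uniformly in the initial state and the policies.*

## 3. Performance criteria

The ratio criterion of [17] has the denominator $ET_n$, which may now be infinite. We therefore average over time. Let

$$Z(t):=\sum_{n:\,T_n<t}\left[D_n+d_n\min\{\delta_{n+1},t-T_n\}\right].$$

The **finite-horizon average cost** and the **normalized $\alpha$-discounted cost** are

$$J_t(x,\pi,\sigma):=t^{-1}EZ(t),$$

$$\alpha V_\alpha(x,\pi,\sigma):=\alpha E\int_{[0,\infty)}e^{-\alpha t}\,dZ(t)=\int_0^\infty\alpha^2te^{-\alpha t}J_t(x,\pi,\sigma)\,dt.\tag{3.1}$$

*Definition (3.1).* Let $v$ be a function on $X$.

a. The **values** of a family of criteria **tend to** $v$ if both the upper values $\inf_\pi\sup_\sigma$ and the lower values $\sup_\sigma\inf_\pi$ do. For $J_t$ as $t\to\infty$, we call $v$ the **finite-horizon limit**. For $\alpha V_\alpha$ as $\alpha\downarrow0$, we call it the **discounted limit**.

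b. The function $v$ is the **uniform value** if for each $\varepsilon>0$ there are $\pi_\varepsilon,\sigma_\varepsilon$ and $t_0$ such that

$$J_t(x,\pi_\varepsilon,\sigma)\le v(x)+\varepsilon,\qquad J_t(x,\pi,\sigma_\varepsilon)\ge v(x)-\varepsilon$$

for all $x,\pi,\sigma$ and all $t\ge t_0$.

A uniform value is the value for the long-run average cost $\limsup_tJ_t$, and $\pi_\varepsilon,\sigma_\varepsilon$ are $\varepsilon$-optimal for that criterion. It is also the finite-horizon limit and, by (3.1), the discounted limit.

LEMMA (3.2). *Replace $D$ by $0$ and the cost rate by $c(e):=d(x,a,b)+D(x,a,b)/\tau_{H_e}$, with $1/\infty=0$. Then $J_t$ and $\alpha V_\alpha$ change by amounts that tend to zero as $t\to\infty$ and $\alpha\downarrow0$, uniformly in the policies.*

*Proof.* By (2.1), the change in $EZ(t)$ is at most a constant times $E\sum_{T_n<t}\varphi_{H_n}(t-T_n)$, where $\varphi_H:=1-\Lambda_H/\tau_H$. We have $\varphi_H=o(\Lambda_H)$ whether or not $\tau_H$ is finite. By Proposition (2.4), the change is $o(t)$ and is bounded on bounded intervals, uniformly in the policies. Now use (3.1). ∎

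From here on we make this replacement. After an affine change of costs we may also assume that $0\le c\le1$. We write $c_n:=c(e_n)$.

*Remark (3.3).* For an integer $p\ge1$ define

$$J_t^{(p)}:=t^{-p}E\int_0^tp(t-s)^{p-1}\,dZ(s).$$

Then $J^{(1)}_t=J_t$. For $p\ge2$, integration by parts shows that $J_t^{(p)}$ is the average of $J_{ts}$ under the probability density $p(p-1)s(1-s)^{p-2}$ on $(0,1)$. Hence, if the uniform value $v$ exists, the values of $J_t^{(p)}$ tend to $v$ for every $p$.

## 4. The discounted case

For $\lambda\in(0,1)^{\mathcal H}$, let $w=w(\lambda)\in[0,1]^X$ solve Shapley's equation [15]

$$w(x)=\operatorname{val}_{a,b}\sum_yQ(y|x,a,b)\left[\lambda_{H_e}c(e)+(1-\lambda_{H_e})w(y)\right],\qquad e=(x,a,b,y).\tag{4.1}$$

Here val is the value in mixed actions in a finite game, and the minimum over $a$ in a control model. The right side is a monotone contraction in $w$, so there is exactly one solution.

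By the Tarski–Seidenberg theorem, $\lambda\mapsto w(\lambda)$ is semi-algebraic. Optimal actions in (4.1) can be chosen as semi-algebraic, hence Borel, functions of $\lambda$ [4,6]. We call them $\lambda$-optimal.

Suppose that $\lambda$ is $\mathcal F_n$-measurable and that player 1 uses a $\lambda$-optimal action at stage $n$. Then, with $w=w(\lambda)$ and for any policy of player 2,

$$E\left[w(x_{n+1})-w(x_n)+\lambda_{H_n}\big(c_n-w(x_{n+1})\big)\mid\mathcal F_n\right]\le0.\tag{4.2}$$

Player 2 can enforce the same inequality for $1-c$ and $1-w$. Our constructions use optimality only through (4.2), so it is enough to give them for player 1.

The next two results are proved in the Appendix.

PROPOSITION (4.1).

a. *If $|\lambda_H-\lambda'_H|\le\varepsilon\lambda'_H$ for all $H$, then $\|w(\lambda)-w(\lambda')\|\le\varepsilon$.*

b. *The upper and lower values of $\alpha V_\alpha$ equal $w(\lambda^\alpha)$, where $\lambda_H^\alpha:=1-\int e^{-\alpha t}H(dt)$.*

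For $0<\theta<1$ and $M>0$, we call the convex set

$$C(\theta,M):=\left\{u\in\mathbb R^{m'}:\ u_i\ge M\ \text{ and }\ u_i\ge(1-\theta)u_j\ \text{ for all }i,j\right\}$$

a **cone**.

LEMMA (4.2). *Let $\beta_1,\dots,\beta_{m'}>0$ be linearly independent over $\mathbb Q$, and put $\mu(u):=(e^{-\beta_ju_j})_j$. Let $f$ be a bounded semi-algebraic function such that $\tilde f(u):=f(\mu(u))$ is defined on some cone. Then there are numbers $f_\infty$ and $\rho>0$, and a cone on which $\tilde f$ is $C^1$ and*

$$|\tilde f(u)-f_\infty|+\sum_j|\partial_j\tilde f(u)|\le e^{-\rho\|u\|}.$$

For $\omega\in(0,\infty)^{\mathcal H}$ we write $\omega t^{-\gamma}:=(\omega_Ht^{-\gamma_H})_H$.

THEOREM (4.3).

a. *The limit $W(\omega):=\lim_{t\to\infty}w(\omega t^{-\gamma})$ exists, and $t\,\frac{d}{dt}w(\omega t^{-\gamma})\to0$.*

b. *If $\zeta_1,\dots,\zeta_m>0$ satisfy $\prod_i\zeta_i^{k_i}=1$ for every resonance $k$, then $W\big((\zeta_{i(H)}\omega_H)_H\big)=W(\omega)$.*

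c. *If $\mathcal H$ has power tails, the discounted limit exists and equals $W\big((\Gamma(2-\gamma_H)\kappa_H)_H\big)$.*

*Proof.* Choose among the $\gamma_i$ a basis $\beta_1,\dots,\beta_{m'}$ of their rational span, and write $\gamma_i=\sum_jq_{ij}\beta_j$ with $q_{ij}\in\mathbb Q$. Apply Lemma (4.2) to each coordinate of

$$f(\mu):=w\Big(\big(\omega_H\textstyle\prod_j\mu_j^{q_{i(H)j}}\big)_H\Big).$$

Since every $\gamma_i$ is positive, $\tilde f$ is defined on a cone. With $\mathbf 1=(1,\dots,1)$, its value at $u=(\log t)\mathbf 1$ is $w(\omega t^{-\gamma})$. This gives (a).

The resonances span the left kernel of the matrix $(q_{ij})$. Under the hypothesis of (b) we can therefore solve $\log\zeta_i=-\sum_jq_{ij}\beta_ju^0_j$ for $u^0$. The point $(\log t)\mathbf 1+u^0$ lies in any given cone for large $t$, and it corresponds to the discount vector $(\zeta_{i(H)}\omega_Ht^{-\gamma_H})_H$. This gives (b).

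For power tails, Karamata's Abelian theorem [3, Theorem 1.7.1] yields

$$\lambda_H^\alpha=\alpha\int_0^\infty e^{-\alpha t}\,d\Lambda_H(t)\sim\Gamma(2-\gamma_H)\kappa_H\alpha^{\gamma_H}.$$

Part (c) now follows from (a) and Proposition (4.1). ∎

## 5. The average case

The main results are the following.

THEOREM (5.1). *Suppose that Assumption (2.3) holds.*

a. *If there is no resonance, then every finite game and every control model over $\mathcal H$ has the uniform value $W(\kappa)$. The policies $\pi_\varepsilon,\sigma_\varepsilon$ can be chosen clock-free.*

b. *If $\mathcal H$ has power tails and there is a resonance, then some finite game over $\mathcal H$ has no uniform value. It can be chosen with two actions per player, deterministic transitions, $D=0$ and $d\in\{0,1\}$.*

THEOREM (5.2). *Suppose that $\mathcal H$ has power tails.*

a. *In every model over $\mathcal H$, the finite-horizon limit exists and equals $W(\kappa)$.*

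b. *It equals the discounted limit in every finite game over $\mathcal H$ if and only if*

$$\prod_{i=1}^m\Gamma(2-\gamma_i)^{k_i}=1\quad\text{for every resonance }k.\tag{5.1}$$

*Under (5.1), the two limits also agree in every control model over $\mathcal H$.*

COROLLARY (5.3). *Suppose that $\mathcal H$ has power tails and $m=2$. If $\gamma_1/\gamma_2$ is irrational, every model over $\mathcal H$ has a uniform value. If it is rational, the finite-horizon and discounted limits differ in some finite game over $\mathcal H$, and also in some three-state control model over $\mathcal H$ with polynomial data.*

We prepare the proofs with two lemmas. In the first, a player uses the discount vector that matches the remaining time, a device familiar in discrete time [13]. Put

$$b_p(\gamma):=\prod_{l=2}^p\frac{l}{l-\gamma},\qquad b_1:=1.$$

LEMMA (5.4). *If $\mathcal H$ has power tails, the values of $J_t^{(p)}$ tend to $W(\omega)$, where $\omega_H=b_p(\gamma_H)\kappa_H$.*

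*Proof.* Let $\Lambda_H^{(p)}(r):=r^p-\int((r-s)^+)^pH(ds)$. Then $\Lambda_H^{(1)}=\Lambda_H$, and $\Lambda_H^{(p)}(r)=p\int_0^r\Lambda_H^{(p-1)}(s)\,ds$ for $p\ge2$. By induction, $\Lambda_H^{(p)}(r)\sim\omega_Hr^{p-\gamma_H}$.

Fix $\varepsilon>0$. By Theorem (4.3)(a) there is $R$ such that, for $r\ge R$, the function $w_r:=w(\omega r^{-\gamma})$ is defined and

$$r\,\|dw_r/dr\|\le\varepsilon,\qquad\big|\omega_Hr^{p-\gamma_H}-\Lambda_H^{(p)}(r)\big|\le\varepsilon\Lambda_H^{(p)}(r).\tag{5.2}$$

Set $w_r:=w_R$ for $r<R$. Given $t>R$, put $r_n:=(t-T_n)^+$ and $\Delta_n:=r_n^p-r_{n+1}^p$. Then

$$\sum_n\Delta_n=t^p,\qquad t^pJ_t^{(p)}=E\sum_nc_n\Delta_n,\qquad E[\Delta_n|\mathcal G_n]=\Lambda^{(p)}_{H_n}(r_n).$$

Moreover,

$$r_{n+1}^p\|w_{r_{n+1}}-w_{r_n}\|\le\varepsilon r_{n+1}^p\log(r_n/r_{n+1})\le\varepsilon\Delta_n,$$

where the middle term is read as $0$ if $r_{n+1}=0$.

Let player 1 use an $\omega r_n^{-\gamma}$-optimal action as long as $r_n>R$. On that event,

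$$\begin{aligned}
&E\left[c_n\Delta_n+r_{n+1}^pw_{r_{n+1}}(x_{n+1})-r_n^pw_{r_n}(x_n)\mid\mathcal F_n\right]\\
&\quad\le E\left[r_n^p\big(w_{r_n}(x_{n+1})-w_{r_n}(x_n)\big)+\Delta_n\big(c_n-w_{r_n}(x_{n+1})\big)+\varepsilon\Delta_n\mid\mathcal F_n\right]\\
&\quad\le2\varepsilon E[\Delta_n|\mathcal F_n],
\end{aligned}$$

by (4.2) and (5.2). The stages with $r_n\le R$ contribute at most $R^p$ to $\sum c_n\Delta_n$. Summing over $n$, we get

$$J_t^{(p)}\le w_t(x)+2\varepsilon+(R/t)^p$$

against every policy of player 2. The lower bound is symmetric, and $w_t\to W(\omega)$. ∎

LEMMA (5.5). *Write $\omega_i:=\omega_{H^i}$.*

a. *For each resonance $k$ there are a finite game of the form described in Theorem (5.1)(b), a state $z_1$, and constants $C,N>0$ such that, for all $\omega$,*

$$\frac{W(\omega)(z_1)}{1-W(\omega)(z_1)}=C\prod_{i=1}^m\omega_i^{k_i/N}.\tag{5.3}$$

b. *If $m=2$ and $\gamma_1/\gamma_2$ is rational, there is a three-state control model with polynomial data in which the left side of (5.3) equals $C\omega_2^{\gamma_1/\gamma_2}/\omega_1$.*

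*Proof.* (a) Let $N$ be a power of $2$ that is at least $\sum_i|k_i|$. The states are the vertices of two complete binary trees, each with $N$ leaves, and with roots $z_1$ and $z_0$. The *parent* of each root is, by convention, the other root.

On the first tree $d=1$, and $k_i^+$ leaves carry the label $i$. On the second tree $d=0$, and $k_i^-$ leaves carry the label $i$. All remaining leaves carry the label $0$. The transitions are as follows.

i. A leaf labelled $0$ is absorbing, with holding-time distribution $H^m$.

ii. At a leaf labelled $i\ge1$, the holding time has distribution $H^i$ and the next state is the parent.

iii. At an inner vertex, the holding time has distribution $H^m$ and each player names one of the two children. If they agree, that child is the next state. Otherwise the next state is the parent.

We solve (4.1) explicitly. Write $\lambda_i:=\lambda_{H^i}$ and $\lambda_0:=1$. For a leaf $z$ labelled $i$, put $g_z:=\lambda_i$. For an inner vertex $z$ with children $z',z''$, put

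$$G':=\lambda_m+(1-\lambda_m)g_{z'},\quad G'':=\lambda_m+(1-\lambda_m)g_{z''},\quad S:=\sqrt{G'G''},\quad g_z:=\frac{\lambda_m+S}{1+S}.\tag{5.4}$$

Since $0<g_z\le1$, the linear system

$$w(z)=g_zd(z)+(1-g_z)\,w(\text{parent of }z)\tag{5.5}$$

has a unique solution. At the leaves it clearly satisfies (4.1).

Let $z$ be an inner vertex with parent $y$, and put $\xi:=(w(y)-d(z))/(1+S)$. By (5.4) and (5.5), $w(z)-d(z)=(1-\lambda_m)\xi$. The matrix of the numbers $w(\text{next state})-d(z)$ is

$$\xi\begin{pmatrix}1-G'&1+S\\1+S&1-G''\end{pmatrix}.$$

If either player uses probabilities proportional to $(\sqrt{G''},\sqrt{G'})$, the expected entry is $\xi$ whatever the other does. So the matrix has value $\xi$, and (4.1) holds at $z$. Hence $w=w(\lambda)$. The equations (5.5) at the two roots give

$$\frac{w(z_1)}{1-w(z_1)}=\frac{g_{z_1}}{(1-g_{z_1})\,g_{z_0}}.\tag{5.6}$$

Now take $\lambda=\omega t^{-\gamma}$ and let $t\to\infty$. Let $P_z$ be the geometric mean of the numbers $\lambda_i$ over the leaves of the subtree with root $z$. If all these leaves are labelled $m$, then $P_z=\lambda_m$; otherwise $\lambda_m=o(P_z)$. If all are labelled $0$, then $P_z=1$; otherwise $P_z\to0$. Also $P_z=\sqrt{P_{z'}P_{z''}}$.

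Induction in (5.4) therefore gives $g_z\sim C_zP_z$, with constants $C_z>0$ that do not depend on $\omega$. A resonance has entries of both signs, so $g_{z_1}\to0$. Finally,

$$P_{z_1}/P_{z_0}=\prod_i\lambda_i^{k_i/N}=\prod_i\omega_i^{k_i/N},$$

because the powers of $t$ cancel. Thus (5.6) yields (5.3).

(b) Write $\gamma_1/\gamma_2=1-j/l$ with integers $0<j<l$. Take the states $z_1,z_0,z_*$, with cost rates $1,0,1$, and let $D=0$ and $A=[0,1/2]$. The holding-time distribution is $H^1$ at $z_0$ and $H^2$ elsewhere. The state $z_*$ is absorbing, and $z_0$ leads to $z_1$. From $z_1$, the action $a$ leads to $z_0$ with probability $a^j$, to $z_*$ with probability $a^l$, and otherwise back to $z_1$.

Equation (4.1) reduces to $w(z_*)=1$, $w(z_0)=(1-\lambda_1)w(z_1)$ and

$$1-w(z_0)=(1+S)(1-w(z_1)),\qquad S:=\min_{0<a\le1/2}a^{-j}\Big(\frac{\lambda_2}{1-\lambda_2}+a^l\Big).$$

Consequently,

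$$\frac{w(z_1)}{1-w(z_1)}=\frac S{\lambda_1},\qquad S\sim C\lambda_2^{1-j/l}\quad\text{as }\lambda_2\to0,\tag{5.7}$$

which proves (b). ∎

*Proof of Theorem (5.1)(a).* Put $v:=W(\kappa)$ and fix $0<\varepsilon<1/3$. We construct a clock-free policy of player 1 with $J_t\le v(x)+6\varepsilon+o(1)$, uniformly in $\sigma$.

*Step 1: the policy.* Apply Lemma (4.2), with $\beta=\gamma$, to the coordinates of $\mu\mapsto w((\kappa_H\mu_{i(H)})_H)$. Their limits are the numbers $v(x)$. Let $\rho$ and $C(\theta,M_0)$ serve for all coordinates. Choose $\eta\in(0,1)$ such that

$$\eta<\rho,\qquad(1-\theta)(1+\eta)^2<1.\tag{5.8}$$

To a vector $u$ we attach **accounts** $s_i$, a discount vector, a value and a potential:

$$s_i:=e^{\gamma_iu_i},\qquad\lambda_H(u):=\kappa_Hs_{i(H)}^{-1-\eta},\qquad h_u:=w(\lambda(u)),\qquad\Phi(s):=\eta^{-1}\sum_is_i^{-\eta}.$$

If $u\in C(\theta,M_0)$, the point $(1+\eta)u$ lies in the same cone. The lemma, applied there, gives

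$$\|h_u-v\|\le e^{-\rho\|u\|},\qquad\sum_j|\partial_jh_u(x)|\le2e^{-\rho\|u\|}.\tag{5.9}$$

We shall take $M\ge M_0$ large. In particular, we require $\|h_u-v\|\le\varepsilon$ and $\Phi\le\varepsilon$ on $C(\theta,M)$. The map

$$\Pi(u)_j:=\max\{u_j,\ M,\ (1-\theta)\max_iu_i\}$$

takes values in $C(\theta,M)$, fixes each point of that cone, and is nonexpansive.

Start from $u_0:=M\mathbf 1$. At stage $n$, with current vector $u_n$ and accounts $s_n=(s_{n,j})_j$, player 1 uses a $\lambda(u_n)$-optimal action. After observing $e_n$, he adds

$$\xi_n:=\kappa_{H_n}\big(v(x_{n+1})-c_n+3\varepsilon\big)$$

to the account $i_n:=i(H_n)$. Note that $|\xi_n|\le K:=2\max_H\kappa_H$. We take $M$ so large that all accounts are at least $2K$ on the cone.

Call the resulting accounts $s'$ and the corresponding vector $u'$, and put $u_{n+1}:=\Pi(u')$. This last operation adds a **subsidy** $\ell_{n,j}:=s_{n+1,j}-s'_j\ge0$ to each account. The policy so defined is clock-free.

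*Step 2: a supermartingale.* Write $i=i_n$ and $\bar\lambda:=\lambda_{H_n}(u_n)=\kappa_{H_n}s_{n,i}^{-1-\eta}$. In this step $C$ denotes constants that do not depend on $M$, $n$ or the history. For large $M$,

$$\|u_{n+1}-u_n\|\le\|u'-u_n\|\le C/s_{n,i}\le1.$$

We use (5.9) along the segment from $u_n$ to $u_{n+1}$, together with $s_{n,i}^\eta\le e^{\eta\|u_n\|}$. For large $M$ this gives

$$\|h_{u_{n+1}}-h_{u_n}\|\le Ce^{-\rho\|u_n\|}/s_{n,i}\le Ce^{-(\rho-\eta)M}\bar\lambda\le\varepsilon\bar\lambda.$$

By Taylor's formula, again for large $M$,

$$\Phi(s')-\Phi(s_n)\le-s_{n,i}^{-1-\eta}\xi_n+Cs_{n,i}^{-2-\eta}\le\bar\lambda\big(c_n-v(x_{n+1})-2\varepsilon\big)\le\bar\lambda\big(c_n-h_{u_n}(x_{n+1})-\varepsilon\big).$$

By convexity,

$$\Phi(s_{n+1})-\Phi(s')\le-\sum_j\ell_{n,j}s_{n+1,j}^{-1-\eta}.$$

Now fix $M$, and let $Y_n:=h_{u_n}(x_n)+\Phi(s_n)$. The last three displays and (4.2) yield

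$$E\Big[Y_{n+1}-Y_n+\sum_j\ell_{n,j}s_{n+1,j}^{-1-\eta}\ \Big|\ \mathcal F_n\Big]\le0.$$

The process $Y_n$ is bounded and nonnegative, with $v(x_n)\le Y_n+\varepsilon$ and $Y_0\le v(x)+2\varepsilon$. Therefore, for every policy of player 2,

$$Ev(x_\nu)\le v(x)+3\varepsilon\quad\text{for each a.s. finite }(\mathcal F_n)\text{-stopping time }\nu,\tag{5.10}$$

$$E\sum_n\sum_j\ell_{n,j}s_{n+1,j}^{-1-\eta}\le2.\tag{5.11}$$

*Step 3: the subsidies are negligible.* All estimates from now on are uniform in $x$ and $\sigma$. Let $t$ be large and put $R:=t^{1+\eta}$. Let $N_j(n)$ count the stages $n'<n$ with $i_{n'}=j$. Let $\nu$ be the first $n$ such that $N_j(n)\ge R^{\gamma_j}$ for some $j$.

Assumption (2.3) gives $\Lambda_H(t)=t^{1-\gamma_H+o(1)}$. By Proposition (2.4)(a) and Markov's inequality,

$$P(T_\nu<t)\le\sum_H\frac{2t}{\Lambda_H(t)\,t^{(1+\eta)\gamma_H}}\to0.\tag{5.12}$$

Put $C_1:=(1+2K)^{1/\gamma_1}$, and let $t$ be so large that $e^M\le(C_1R)^{1-\theta}\le R$. We claim that

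$$s_{n,j}\le R^{\gamma_j}+KN_j(n)\qquad\text{for all }j\text{ and all }n\le\nu.$$

This is true for $n=0$. Suppose it holds for some $n<\nu$. Then

$$s'_j\le R^{\gamma_j}+KN_j(n+1)\le(1+2K)R^{\gamma_j}$$

for all $j$, and so $\max_ju'_j\le\log(C_1R)$. By the definition of $\Pi$,

$$\ell_{n,j}>0\quad\text{implies}\quad s_{n+1,j}\le(C_1R)^{(1-\theta)\gamma_j}\le R^{\gamma_j}.\tag{5.13}$$

This proves the claim for $n+1$. It also shows that (5.13) holds for all $n<\nu$.

Let $U_j:=\sum_{n<\nu}\ell_{n,j}$. By (5.11) and (5.13),

$$EU_j\le2(C_1R)^{(1-\theta)(1+\eta)\gamma_j}=O\big(t^{(1-\theta)(1+\eta)^2\gamma_j}\big).$$

Put $\Lambda_j:=\Lambda_{H^j}/\kappa_{H^j}$. In view of (5.8),

$$\Lambda_j(t)\,(s_{0,j}+EU_j)=o(t).\tag{5.14}$$

*Step 4: from stages to time.* The accounts are positive. Hence, for $n\le\nu$,

$$\sum_{n'<n,\ i_{n'}=j}\xi_{n'}=s_{n,j}-s_{0,j}-\sum_{n'<n}\ell_{n',j}\ge-s_{0,j}-U_j.$$

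The weights $\Lambda_j(t-T_n)$ are nonincreasing in $n$ and lie in $[0,\Lambda_j(t)]$. Summation by parts gives, on every path,

$$\sum_{n<\nu,\ i_n=j}\xi_n\Lambda_j(t-T_n)\ge-\Lambda_j(t)(s_{0,j}+U_j).$$

Add these inequalities over $j$, take expectations, and use (5.14). Since $\kappa_H\Lambda_{i(H)}\sim\Lambda_H$, Proposition (2.4)(c) lets us replace $\kappa_{H_n}\Lambda_{i_n}$ by $\Lambda_{H_n}$. Thus

$$E\sum_{n<\nu}\big(v(x_{n+1})-c_n+3\varepsilon\big)\Lambda_{H_n}(t-T_n)\ge-o(t).$$

By (2.1) and (5.12), the terms with $n\ge\nu$ contribute at most $2E(t-T_\nu)^+=o(t)$ in absolute value, so they may be included. Using (2.1) again, we obtain

$$\begin{aligned}
EZ(t)&\le E\sum_nv(x_{n+1})\min\{\delta_{n+1},(t-T_n)^+\}+3\varepsilon t+o(t)\\
&=\int_0^tEv(x_{n(r)})\,dr+3\varepsilon t+o(t),
\end{aligned}$$

where $n(r):=\min\{n:T_n>r\}$. Each $n(r)$ is an a.s. finite stopping time, so (5.10) gives $J_t\le v(x)+6\varepsilon+o(1)$.

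The policy does not depend on $t$. The same construction applies to player 2, and $\varepsilon$ is arbitrary. ∎

*Proof of Theorem (5.1)(b).* Take the game of Lemma (5.5)(a), and suppose that it has a uniform value. By Remark (3.3), Lemma (5.4) and (5.3), the product $\prod_ib_p(\gamma_i)^{k_i}$ does not depend on $p$. Dividing consecutive products gives

$$\prod_{i=1}^m\Big(\frac p{p-\gamma_i}\Big)^{k_i}=1,\qquad p=2,3,\dots$$

The left side is a rational function of $p$, so it must be identically $1$. But the $\gamma_i$ are distinct and positive, so it has a zero or a pole at each $\gamma_i$ with $k_i\ne0$. This is a contradiction. ∎

*Proof of Theorem (5.2).* Part (a) is Lemma (5.4) with $p=1$. If (5.1) holds, the two limits agree by Theorem (4.3)(b) and (c). If (5.1) fails for a resonance $k$, then (5.3) and Theorem (4.3)(c) show that they differ at $z_1$ in the game of Lemma (5.5)(a). ∎

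*Proof of Corollary (5.3).* The irrational case is Theorem (5.1)(a). The function $\gamma\mapsto\log\Gamma(2-\gamma)$ is strictly convex and vanishes at $0$. Hence

$$\Gamma(2-\gamma_1)<\Gamma(2-\gamma_2)^{\gamma_1/\gamma_2}.$$

In the rational case, this shows that (5.1) fails. It also shows that the two limits differ in the model of Lemma (5.5)(b). ∎

*Example (5.6).* Consider the game with states $z_1,z_0,z_*$, cost rates $1,0,1$, and $D=0$. The state $z_*$ is absorbing. At $z_0$ the holding time satisfies $P(\delta>t)=t^{-1/2}$ for $t\ge1$, and the next state is $z_1$. All other holding times equal $1$. At $z_1$ the actions determine the next state according to the table

$$\begin{pmatrix}z_1&z_0\\z_0&z_*\end{pmatrix}.$$

Here $\gamma=(1/2,1)$ and $\kappa=(2,1)$. The calculation (5.4)–(5.6) applies with $g_{z'}=0$, $g_{z''}=1$ and $g_{z_0}=\lambda_1$. It gives

$$\frac{w(z_1)}{1-w(z_1)}\sim\frac{\sqrt{\lambda_2}}{\lambda_1}\quad\text{as }\lambda\to0.$$

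Since $2\Gamma(3/2)=\sqrt\pi$, the finite-horizon limit at $z_1$ is $1/3$, while the discounted limit is $1/(1+\sqrt\pi)$.

This does not contradict [9,11,22]. To apply those theorems one must add the age of the current sojourn to the state, and they then require convergence that is uniform in the age.

*Remark (5.7).*

a. Stationary policies do not suffice in Theorem (5.1)(a), even for control models. Take the model of Lemma (5.5)(b) with $j=1$ and $l=2$, but with power tails for which $\gamma_1/\gamma_2$ is irrational and smaller than $1/2$. By (5.7), the uniform value at $z_1$ is $0$. Under a stationary policy the process either stays at $z_1$ forever or is eventually absorbed at $z_*$, so its average cost is $1$.

b. In the resonant case, Assumption (2.3) alone does not make the discounted values converge. In Example (5.6), give the holding time at $z_0$ the tail $t^{-1/2}(2+\sin\log\log t)$ for large $t$. By Karamata's theorem, $\sqrt{\lambda_2^\alpha}/\lambda_1^\alpha$ then oscillates between two positive constants.

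c. We have not determined which resonances can be realized by control models when $m\ge3$. Nor do we decide whether every resonant game has a value for the criterion $\limsup_tJ_t$, which is a weaker property than having a uniform value.

## Appendix

*Proof of Proposition (2.4).*

a. For the indices $n$ with $t-R\le T_n<t$, the intervals $[T_n,T_n+\min\{\delta_{n+1},R\})$ are disjoint and lie in $[t-R,t+R)$. Given $\mathcal G_n$, the $n$th one has expected length $\Lambda_{H_n}(R)>0$. This gives the bound. Taking $R=t$ shows that, almost surely, only finitely many epochs precede $t$.

b. By (a), $\sum_n\min\{\delta_{n+1},(t-T_n)^+\}=t$ almost surely. Apply (2.1).

c. Given $\varepsilon>0$, choose $R$ and $C$ such that $|\varphi_H(r)|\le\varepsilon\Lambda_H(r)+C\,1_{\{r\le R\}}$ for all $H$ and $r>0$. By (a) and (b), the expectation is at most $\varepsilon t+C\sum_H2R/\Lambda_H(R)$. ∎

*Proof of Proposition (4.1).*

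a. Let $w=w(\lambda)$. Since $|c(e)-w(y)|\le1$,

$$\lambda'_Hc(e)+(1-\lambda'_H)(w(y)+\varepsilon)\le\lambda_Hc(e)+(1-\lambda_H)w(y)+\varepsilon.$$

So the operator in (4.1) for $\lambda'$ maps $w+\varepsilon$ to a function not exceeding $w+\varepsilon$. Iteration gives $w(\lambda')\le w+\varepsilon$. The bound $w(\lambda')\ge w-\varepsilon$ is obtained in the same way.

b. Let $w=w(\lambda^\alpha)$, and let player 1 always use $\lambda^\alpha$-optimal actions. Multiplying (4.2) by $e^{-\alpha T_n}$ gives

$$E\left[c_n\big(e^{-\alpha T_n}-e^{-\alpha T_{n+1}}\big)\right]\le E\left[e^{-\alpha T_n}w(x_n)-e^{-\alpha T_{n+1}}w(x_{n+1})\right].$$

Summing over $n$, and using $T_n\to\infty$, we get $\alpha V_\alpha\le w(x)$. Player 2 secures the reverse inequality. ∎

*Proof of Lemma (4.2).*

We use the following standard facts about a semi-algebraic function $g$ of $m'$ variables [4,6]. Outside the zero set of some nonzero polynomial, its domain is open and $g$ is $C^1$, with semi-algebraic partial derivatives. Moreover, $P(\mu,g(\mu))=0$ on its domain for some nonzero polynomial $P$.

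Say that a property holds *eventually* if it holds at $\mu=\mu(u)$ for all $u$ in some cone. A finite intersection of cones contains a cone.

On $C(\theta,M)$, each $u_j$ differs from $\|u\|$ by at most $\theta\|u\|$. Hence, if $q\cdot\beta>0$, then eventually

$$\mu^q:=\prod_j\mu_j^{q_j}\le e^{-(q\cdot\beta)\|u\|/2}.\tag{A.1}$$

By independence, $q\cdot\beta\ne0$ for every nonzero rational vector $q$. Among the monomials of a nonzero polynomial, exactly one therefore has the least $q\cdot\beta$, and by (A.1) it dominates the others. So the polynomial eventually has a constant nonzero sign, and its absolute value is $\asymp\mu^q$. It follows that every semi-algebraic condition on $\mu$ is eventually true or eventually false. It also follows that $\tilde f$ is eventually $C^1$.

We claim that an eventually defined semi-algebraic function $g$ either vanishes eventually, or eventually has a constant sign and satisfies $|g|\asymp\mu^q$ for some $q\in\mathbb Q^{m'}$.

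The sign of $g$ is eventually constant; suppose that it is not zero. Write the polynomial relation as $\sum_{i=0}^NP_i(\mu)g^i=0$. Eventually every term with $P_i\not\equiv0$ is nonzero. As the terms sum to zero, the ratio of the two largest absolute values lies in $[1,N]$. For a given pair of indices $i\ne j$, the condition

$$1\le|P_ig^i|/|P_jg^j|\le N$$

is semi-algebraic. There are finitely many pairs, so one pair satisfies it eventually. Thus $|g|^{i-j}\asymp|P_j/P_i|$, and the claim follows.

Apply the claim to $g_j:=-\beta_j\mu_j\,\partial f/\partial\mu_j$, which equals $\partial_j\tilde f(u)$. Suppose that $g_j$ does not vanish eventually and that its exponent satisfies $q\cdot\beta\le0$. Then either $q=0$ or $q\cdot\beta<0$. In both cases $\partial_j\tilde f$ has a constant sign and is bounded away from zero on some cone $C(\theta,M)$. For every $s\ge M$, that cone contains the segment of length $\theta s$ that starts at $s\mathbf 1$ and points in the $j$th direction. This contradicts the boundedness of $f$.

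Hence each $g_j$ either vanishes eventually or has $q\cdot\beta>0$. By (A.1), there are $C,\rho'>0$ such that

$$\sum_j|\partial_j\tilde f(u)|\le Ce^{-\rho'\|u\|}$$

on some cone. If $u$ is in this cone, so is the ray $u+s\mathbf 1$, $s\ge0$. Along the ray, $\tilde f$ has a limit that differs from $\tilde f(u)$ by at most $(C/\rho')e^{-\rho'\|u\|}$. The limit does not depend on $u$, because the convexity of the cone gives

$$|\tilde f(u+s\mathbf 1)-\tilde f(u'+s\mathbf 1)|\le C\|u-u'\|e^{-\rho's}.$$

Call it $f_\infty$. Taking $\rho:=\rho'/2$ and increasing $M$ absorbs the constants. ∎
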